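# A resolution limit for the bootstrap in monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bootstrap distribution of the point where an isotonic regression estimate crosses a given level, when the regression function has a positive derivative at an interior crossing point. Resampling $m=o(n)$ observations repairs the bootstrap distribution function. We show that it need not repair the bootstrap density. Let the estimate be computed on $J$ bins, where $m^{1/3}\ll J\ll m^{2/3}$, and put $\Lambda_n=(m/n)\log(Jm^{-1/3})$. Under moment and smoothness conditions, the total variation distance between the bootstrap histogram and the Chernoff limit is $2\Phi(\sqrt{\Lambda_n/\pi})-1+o_p(1)$. For $m=o(n)$ we find the limiting coverage of highest density confidence regions. It is nominal if and only if $\Lambda_n\to0$, which means $m=o(n/\log n)$ when $J$ is a power of $m$. For $m=n$, the highest probability sets of the percentile bootstrap and of the projection posterior have coverage tending to zero.

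## 1. Introduction

Suppose that the pairs in $D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ are i.i.d. and satisfy
$$Y_i=f_0(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i)=0,$$
with $f_0$ nondecreasing on $[0,1]$. A basic target is the point $t_0$ where $f_0$ reaches a given level $a$. Examples are an effective dose, a treatment threshold and, with current status data, a quantile. By the switch relation [11], the isotonic least squares estimator crosses the level $a$ at the minimizer of the cusum process
$$S(t)=\sum_{X_i\le t}(Y_i-a).$$
If $f_0'(t_0)>0$, this minimizer converges at rate $n^{1/3}$, with a rescaled Chernoff distribution as its limit.

The ordinary bootstrap does not reproduce such limits [1, 14, 20]. One remedy is to resample only $m=o(n)$ observations [3, 16, 18, 20]. Another is to keep $m=n$ and recalibrate. Chakraborty and Ghosal [7] recalibrated credible intervals for a value of $f_0$, using a step function prior with $n^{1/3}\ll J\ll n^{2/3}$ bins; see [22] for several covariates. Groeneboom and Jongbloed [12] showed that these intervals behave like the percentile intervals of a bootstrap on the same bins, and compared them with a smoothed bootstrap. Further bootstrap schemes are given in [6, 21].

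These results concern distribution functions, and hence intervals. But a bootstrap or posterior distribution is also used in other ways. One plots its histogram, reads off the most probable thresholds, or reports the smallest set of probability $1-\alpha$. The last is the standard Bayesian credible set, and also underlies the likelihood-based bootstrap regions of Hall [13]. We determine when these uses are justified for the crossing point.

Consider the binned bootstrap of [12] with resample size $m\le n$ and $m^{1/3}\ll J\ll m^{2/3}$. The bootstrap crossing point ranges over about $N=Jm^{-1/3}$ bins. Let $\hat h_n$ be its normalized histogram and $h$ the limit density that it should estimate. Under the conditions of Section 2, everything is governed by
$$\Lambda_n=\frac mn\log N .$$
Theorem 3.1 states that
$$\frac12\int|\hat h_n-h|=2\Phi\bigl(\sqrt{\Lambda_n/\pi}\bigr)-1+o_p(1), \tag{1.1}$$
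where $\Phi$ is the standard normal distribution function. So the bootstrap resolves $N$ bins if and only if $\log N\ll n/m$. For $J=m^\kappa$ with $1/3<\kappa<2/3$, the familiar condition $m=o(n)$ must be replaced by $m=o(n/\log n)$. For $J=m^{1/3}\log m$, the choice used in [7, 12] with $m=n$, it becomes $m=o(n/\log\log n)$.

The discrepancy affects coverage. For $m=o(n)$, Theorem 4.1 gives the limiting coverage of the highest density region as an explicit function of $\lambda=\lim\Lambda_n$. It is nominal at $\lambda=0$, smaller for every $\lambda>0$, and zero at $\lambda=\infty$. Equal-tailed intervals from the same bootstrap distribution are asymptotically exact throughout. For $m=n$, Theorem 4.2 shows that the highest probability sets of the projection posterior, and of both percentile bootstraps in [12], miss $t_0$ with probability tending to one.

The logarithm has a simple source. To be selected, a bin must beat its competitors at each of about $\log N$ distance scales, and at each scale the data perturb its chance by a relative amount of order $\sqrt{m/n}$. In the closest probabilistic work, Mallein and Miłoś [17] show that freezing a Brownian wall of fixed strength changes the persistence exponent of a Brownian motion above it. Here the strength of the wall may tend to zero, and we need the probabilities to first order. Lognormal limits at a logarithmic scale are also known for marginally relevant disordered systems [5]. Our argument uses the convexity of the event that a given bin is selected, together with an entropy inequality of Fathi, Indrei and Ledoux [8].

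Section 2 defines the procedures. Section 3 proves (1.1), and Section 4 treats coverage. Section 5 extends the bootstrap results to the unbinned least squares estimator, with a logarithmic loss in the range of $J$. Three approximation lemmas are proved in the Appendix.

## 2. Bootstrap and posterior distributions of the crossing point

We use the following conditions. Limits are taken as $n\to\infty$.

**(A)** The $X_i$ have a density $g$ on $[0,1]$ that is bounded away from zero and infinity. The function $f_0:[0,1]\to\mathbb R$ is nondecreasing, with $f_0(t_0)=a$ and $f_0'(t_0)>0$ at a point $t_0\in(0,1)$. We have $\sup_x\mathbb E(\varepsilon_1^6\mid X_1=x)<\infty$. The functions $g$ and $\sigma^2(x)=\mathbb E(\varepsilon_1^2\mid X_1=x)$ are Lipschitz near $t_0$, and $\sigma_0=\sigma(t_0)>0$.

**(B)** $m\to\infty$, $m\le n$ and $m^{1/3}\ll J\ll m^{2/3}$.

Heteroscedastic errors and binary responses are allowed. We write
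$$r=\frac mn,\qquad \rho=\frac{r}{1+r},\qquad N=Jm^{-1/3},\qquad \Lambda_n=r\log N .$$
By (B), $N\to\infty$ and $N=o(m^{1/3})$. The bins are $I_j=((j-1)/J,j/J]$.

*The bootstrap.* Let $(M_1,\dots,M_n)$ be multinomial with $m$ trials and equal cell probabilities, independent of $D_n$. Put
$$S^*(t)=\sum_{X_i\le t}M_i(Y_i-a).$$

*The projection posterior.* Here $m=n$. Let $n_j$ be the number of $X_i$ in $I_j$ and $\bar Y_j$ the mean of their responses. Fix $\tau\in(0,\infty]$ and let $\kappa_j=n_j/(n_j+\tau^{-2})$. Given $D_n$, draw independently
$$\theta_j\sim \mathcal N\bigl(\kappa_j\bar Y_j,\ \hat\sigma^2\kappa_j/n_j\bigr),\qquad\text{and put}\quad S^*(j/J)=\sum_{i\le j}n_i(\theta_i-a).$$
With probability tending to one no bin is empty. Finite $\tau$ gives the posterior of [7] with prior mean zero, and $\tau=\infty$ gives the Gaussian percentile bootstrap of [12]. Whenever we refer to the posterior, we assume
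$$\hat\sigma^2-\sigma_0^2=O_p(n^{-1/6}). \tag{2.1}$$
For constant error variance, the empirical Bayes estimate of [7, 12] has error $O_p(n^{-1/2}+J/n+1/J)$ and satisfies (2.1).

In both cases let $K^*$ be the smallest minimizer of $j\mapsto S^*(j/J)$. Then $K^*/J$ is a point where the weighted isotonic regression of the resampled bin values crosses the level $a$. We study the exact conditional probabilities
$$p_j=\mathbb P(K^*=j\mid D_n),\qquad j\in\mathbb Z .$$

For the original sample we use a grid of the same relative resolution. Let $\hat U_n$ be the smallest minimizer of $S$ over the multiples of $1/J'$, where $J'=\lceil Nn^{1/3}\rceil$. The bootstrap estimates the law of $T_n=n^{1/3}(\hat U_n-t_0)$ by that of $m^{1/3}(K^*/J-\hat U_n)$. The histogram of the latter is
$$\hat h_n(x)=Np_j,\qquad j\text{ the integer nearest to }J\hat U_n+Nx .$$

The target is the density $h$ of
$$T=\operatorname{argmin}_x\{W(x)+\tfrac12bx^2\},\qquad b=f_0'(t_0)\sqrt{g(t_0)}/\sigma_0,$$
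where $W$ is standard two-sided Brownian motion. This rescaled Chernoff density is positive and log-concave [2, 10], and the Fourier representation in [10] shows that it is real analytic. We put
$$x_j=(j-Jt_0)/N,\qquad h_j=h(x_j)/N .$$
Throughout, $G$ is a standard normal variable independent of $T$.

## 3. The bootstrap density

**Theorem 3.1.** *Assume (A) and (B). Then (1.1) holds for the bootstrap and, under (2.1), for the posterior. Moreover:*

*(i) If $\Lambda_n\to\lambda<\infty$ and $s=\sqrt{4\lambda/\pi}$, then for every bounded continuous $\varphi$,*
$$\int\varphi\bigl(x,\hat h_n(x)\bigr)h(x)\,dx\ \xrightarrow{p}\ \mathbb E\,\varphi\bigl(T,\,h(T)e^{sG-s^2/2}\bigr).$$

*(ii) If $\Lambda_n\to\infty$, then for every $0<\delta<2/\pi$,*
$$\int\hat h_n\,1\{\hat h_n\le N^{\delta\rho}\}\ \xrightarrow{p}\ 0 .$$

So in the critical case the histogram is the correct density multiplied by rapidly varying lognormal noise. We first study a Gaussian model and then transfer the result.

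### 3.1. Selection probabilities in a Gaussian model

Let $\xi$ and $\zeta$ be independent standard normal vectors of the same dimension. They represent the noise in the data and in the resampling. Put
$$V=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\zeta,\qquad \mathcal E(\gamma)=\exp\bigl\{\sqrt\rho\,\langle\gamma,\xi\rangle-\tfrac12\rho|\gamma|^2\bigr\}.$$
Note that $\xi=\sqrt\rho\,V+\sqrt{1-\rho}\,V'$, where $V'$ is standard normal and independent of $V$.

We use two known inequalities. First, the standard normal law conditioned on a convex set satisfies the Poincaré inequality [4]
$$\operatorname{Var}f\le\mathbb E|\nabla f|^2 . \tag{3.1}$$
In particular its covariance matrix is at most the identity. Second, suppose that a law $Q$ has mean zero, satisfies (3.1), and has a smooth density $q$ with respect to the standard normal law. Theorem 1 of [8], with Poincaré constant one, states that
$$H(Q):=\int\log q\,dQ\ \le\ \frac14\int|\nabla\log q|^2\,dQ=:\frac14 I(Q). \tag{3.2}$$

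**Lemma 3.1.** *Let $C_1,\dots,C_k$ be a partition of the space into convex sets of positive measure. Put $\mu_j=\mathbb P(V\in C_j\mid\xi)$, $\nu_j=\mathbb P(V\in C_j)$ and $\gamma_j=\mathbb E(V\mid V\in C_j)$. Then*
$$\mathbb E\sum_j\bigl|\mu_j-\nu_j\mathcal E(\gamma_j)\bigr|\le\rho\sqrt{2\log k}.$$

*Proof.* Fix $j$, and let $Q_t$ be the law of $e^{-t}(V-\gamma_j)+\sqrt{1-e^{-2t}}\,V'$ given $V\in C_j$. This law has mean zero. It satisfies (3.1), because that inequality is preserved by products and by 1-Lipschitz maps. By de Bruijn's identity and (3.2),
$$\frac d{dt}H(Q_t)=-I(Q_t)\le-4H(Q_t),\qquad t>0.$$
Also $H(Q_t)\le H(Q_0)=\log(1/\nu_j)-|\gamma_j|^2/2$. Taking $e^{-2t}=\rho$ gives $H(Q_t)\le\rho^2\log(1/\nu_j)$.

After a translation by $\sqrt\rho\,\gamma_j$, this bounds the Kullback–Leibler divergence between the law of $\xi$ given $V\in C_j$ and the normal law with mean $\sqrt\rho\,\gamma_j$ and identity covariance. Their densities with respect to the law of $\xi$ are $\mu_j/\nu_j$ and $\mathcal E(\gamma_j)$. Pinsker's inequality yields
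$$\mathbb E|\mu_j/\nu_j-\mathcal E(\gamma_j)|\le\rho\sqrt{2\log(1/\nu_j)} .$$
Multiply by $\nu_j$, sum, and use Jensen's inequality and $\sum\nu_j\log(1/\nu_j)\le\log k$. ∎

The bound is small when $\rho^2\log k$ is small. It therefore remains useful when $\rho\log k$ is of order one.

We apply the lemma to a random walk. Fix $A\ge2$ and consider the window $\mathcal W=\{j:|x_j|\le A\}=\{j_-,\dots,j_+\}$. For a vector $z=(z_i)_{j_-<i\le j_+}$ and $j\in\mathcal W$, write
$$z(j)=\sum_{j_-<i\le j}z_i,\qquad \|z\|_*=\max_{j\in\mathcal W}|z(j)|,$$
and let $k(z)$ be the smallest minimizer of $z(j)$. Define
$$Z=d+\sqrt r\,\xi+\zeta=d+\sqrt{1+r}\,V,\qquad d_i=bx_i/\sqrt N .$$
Then $|d|=O(1)$, and $\{k(Z)=j\}=\{V\in C_j\}$ for a convex set $C_j$. From now on $\mu_j,\nu_j,\gamma_j$ refer to this partition, with $\mu_j=\nu_j=0$ outside $\mathcal W$. In the next two lemmas $r$ may be any sequence in $[0,1]$. Constants may depend on $A$ and on the model.

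Let $L=\lfloor N/\log N\rfloor$. For $|x_j|\le A-1$, let $\beta_j$ be the vector with entry $\sqrt{2/(\pi l)}$ at position $j+l$ and entry $-\sqrt{2/(\pi l)}$ at position $j+1-l$, for $1\le l\le L$, and with zeros elsewhere. These vectors have a common norm $|\beta|$, and
$$|\beta|^2\sim\frac4\pi\log N. \tag{3.3}$$

**Lemma 3.2.** *(i) Uniformly in $|x_j|\le A-1$, we have $|\gamma_j-\beta_j|^2=O(\log\log N)$.*

*(ii) For all integers $l\ge1$ and all $y>0$,*
$$\mathbb P\bigl\{Z(i)\le Z(k(Z))+y\text{ for some }i\in\mathcal W\text{ with }|i-k(Z)|\ge l\bigr\}\le Cy/\sqrt l .$$

*Proof.* For a convex set $C$, the map $\theta\mapsto\mathbb E(V\mid V+\theta\in C)$ has Jacobian $\operatorname{Cov}(V\mid V+\theta\in C)-\mathrm{Id}$. By (3.1) it is 1-Lipschitz. Replacing $d$ by zero therefore changes $\gamma_j$ by a vector of norm at most $|d|=O(1)$.

For $d=0$ the two sides of $j$ are independent. On each side a standard Gaussian walk $R_k=V_1+\dots+V_k$, of some length $\ell$, is conditioned on the event $F=\{R_1,\dots,R_\ell>0\}$. By Sparre Andersen's theorem, $\mathbb P(F)=u_\ell:=\binom{2\ell}{\ell}4^{-\ell}$. By cyclic permutation of the steps, $\mathbb P(R_1,\dots,R_{k-1}>0\mid R_k=0)=1/k$. Both facts are in [9, Chapter XII].

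Gaussian integration by parts in the $i$th coordinate gives one boundary term for each face $\{R_k=0\}$ with $k\ge i$. That term is the density of $R_k$ at zero, multiplied by the conditional probability of the other constraints. Hence
$$\mathbb E(V_i\mid F)=\sum_{k=i}^{\ell}\frac1{\sqrt{2\pi k}}\cdot\frac1k\cdot\frac{u_{\ell-k}}{u_\ell}.$$
The ratio $u_{\ell-k}/u_\ell$ is $1+O(k/\ell)$ for $k\le\ell/2$, and is $O(\sqrt{\ell/(\ell-k+1)})$ for all $k$. So, uniformly in $1\le i\le\ell$,
$$\mathbb E(V_i\mid F)=\sqrt{\frac2{\pi i}}+O\bigl(i^{-3/2}+\ell^{-1/2}\bigr). \tag{3.4}$$
The errors in (3.4) have a bounded sum of squares. For $|x_j|\le A-1$ both lengths lie between $N-1$ and $2AN$, so the main terms with $i>L$ have sum of squares $O(\log\log N)$. This proves (i).

For (ii) we may assume $y\le\sqrt l$. Fix $j\in\mathcal W$ and put $y'=2y/l$. Let $e$ have entries $y'$ at positions $j+1,\dots,j+l$ and $-y'$ at positions $j-l+1,\dots,j$, as far as these positions exist. If $V-e\in C_j$, then $k(Z)=j$ and $Z(i)>Z(j)+y$ for $|i-j|\ge l$. By (3.4) and the Lipschitz bound, $|e|$ and $|\langle e,\gamma_j\rangle|$ are at most $Cy/\sqrt l$. Jensen's inequality gives
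$$\frac{\mathbb P(V-e\in C_j)}{\nu_j}=\mathbb E\bigl(\exp\{-\langle e,V\rangle-|e|^2/2\}\bigm| V\in C_j\bigr)\ge1-Cy/\sqrt l .$$
Multiply by $\nu_j$ and sum over $j$. ∎

**Lemma 3.3.** *If $r\to0$, then $\lim_{A\to\infty}\limsup_n\sum_j|\nu_j-h_j|=0$.*

This local limit theorem is proved in the Appendix.

### 3.2. Transfer to the regression model

The next two lemmas hold under (A) and (B), for both the bootstrap and the posterior. They are also proved in the Appendix. Put $j_0=\lfloor Jt_0\rfloor$.

**Lemma 3.4.** *With $t$ restricted to the grid in the case of the posterior,*
$$\lim_{A\to\infty}\limsup_n\mathbb P\Bigl\{\inf_{|t-t_0|\ge Am^{-1/3}}S^*(t)\le S^*(j_0/J)\Bigr\}=0 .$$
*For $m=n$ the same holds for $S$.*

Let $v=\sigma_0^2g(t_0)m/J$, and define the normalized increments
$$\Delta_j=\{S^*(j/J)-S^*((j-1)/J)\}/\sqrt v,\qquad j_-<j\le j_+ .$$

**Lemma 3.5.** *Fix $A$. The vectors $\xi$ and $\zeta$ can be constructed so that $\xi$ and the resampling are conditionally independent given $D_n$, the vector $\zeta$ is independent of $(D_n,\xi)$, and the following hold. Here $\mathbb P^*$ denotes probability given $(D_n,\xi)$.*

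*(a) $\|\Delta-Z\|_*\to0$ in probability.*

*(b) Let $q>1$. With probability tending to one, every closed set $D$ satisfies*
$$\mathbb P^*(\Delta\in D)\le C_q\,\mathbb P^*(\sqrt r\,\xi+\zeta\in D^1)^{1-1/q}+1/N,$$
*where $D^1$ consists of the vectors within $\|\cdot\|_*$-distance one of $D$.*

*(c) For the bootstrap, the $\mathbb P^*$-probability that $S^*$ oscillates by more than $\sqrt v\log N$ on the closure of some bin of the window is $o_p(1/N)$.*

*(d) If $m=n$, the normalized increments of $S$ are within $\|\cdot\|_*$-distance $o_p(1)$ of $d+\xi'$, where $\xi'$ is standard normal and independent of the $X_i$. With probability tending to one, $S$ oscillates by at most $\sqrt v\log N$ on the closure of each bin of the window.*

By (a) and Lemma 3.2(ii) with $l=1$, we have $k(\Delta)=k(Z)$ with probability tending to one. Also $K^*=k(\Delta)$ whenever $K^*\in\mathcal W$. Since $(p_j)$ and $(\mu_j)$ are the laws of $K^*$ and $k(Z)$ under $\mathbb P^*$, Lemma 3.4 gives
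$$\lim_{A\to\infty}\limsup_n\mathbb E\sum_j|p_j-\mu_j|=0. \tag{3.5}$$

*Proof of Theorem 3.1.* By passing to subsequences, it suffices to treat the cases (i) and (ii) and to verify (1.1) in each.

*Case (i).* Here $r=O(1/\log N)$. Hence $\rho\sqrt{\log N}\to0$ and, by (3.3), $\rho|\beta|^2\to s^2$. Put $E_j=\mathcal E(\beta_j)$. Pinsker's inequality and Lemma 3.2(i) give
$$\mathbb E|\mathcal E(\gamma_j)-E_j|\le\sqrt\rho\,|\gamma_j-\beta_j|\to0,$$
uniformly in $|x_j|\le A-1$. Combining this with Lemmas 3.1 and 3.3 and with (3.5), we obtain
$$\lim_{A\to\infty}\limsup_n\ \mathbb E\sum_{|x_j|\le A-1}|p_j-h_jE_j|=0. \tag{3.6}$$

The $E_j$ have a common law, which tends to that of $e^{sG-s^2/2}$. Also $E_i$ and $E_j$ are independent when $|i-j|\ge2L$. For bounded Lipschitz $\varphi$, the sum $\sum_{|x_j|\le A-1}h_j\varphi(x_j,h(x_j)E_j)$ therefore has variance $O(L/N)\to0$, and its mean is a Riemann sum. Since $Nh_j\le\|h\|_\infty$, (3.6) allows us to replace $h(x_j)E_j$ by $Np_j$ and let $A\to\infty$. Thus
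$$\sum_jh_j\varphi(x_j,Np_j)\xrightarrow{p}\mathbb E\,\varphi\bigl(T,h(T)e^{sG-s^2/2}\bigr). \tag{3.7}$$
This is weak convergence in probability of random measures. So it extends to all bounded $\varphi$ that are almost everywhere continuous under the limit law.

Centering at $\hat U_n$ translates the histogram by $r^{1/3}T_n$, which is $o_p(1)$ by Lemma 3.4. Translation is continuous in $L^1$, so (3.7) gives (i). Taking $\varphi(x,y)=\min\{1,y/h(x)\}$ for $y\ge0$, we get
$$1-\frac12\int|\hat h_n-h|=\int\min(\hat h_n,h)\xrightarrow{p}\mathbb E\min\bigl(1,e^{sG-s^2/2}\bigr)=2\Phi(-s/2).$$
Since $s/2=\sqrt{\lambda/\pi}$, this is (1.1).

*Case (ii).* Now $\rho\log N\to\infty$, because $\rho\ge r/2$. Choose $\eta\in(0,1)$ with $2(1-\eta)^2/\pi>\delta$, and let
$$\mathcal B=\bigl\{j:|x_j|\le A-1,\ \langle\beta_j,\xi\rangle>(1-\eta)\sqrt\rho\,|\beta|^2\bigr\}.$$
The normal tail bound and (3.3) give
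$$\mathbb E\,\#\mathcal B\le2AN\exp\{-\tfrac12(1-\eta)^2\rho|\beta|^2\}=o(N^{1-\delta\rho}).$$
So the indices $j\in\mathcal B$ with $Np_j\le N^{\delta\rho}$ have total mass $o_p(1)$.

Given $V\in C_j$, the variable $\langle\beta_j,\xi\rangle$ has mean $\sqrt\rho\,\langle\beta_j,\gamma_j\rangle=(1+o(1))\sqrt\rho\,|\beta|^2$. By (3.1) its variance is at most $|\beta|^2$. Chebyshev's inequality yields
$$\mathbb E\sum_{|x_j|\le A-1,\ j\notin\mathcal B}\mu_j=\sum_{|x_j|\le A-1}\nu_j\,\mathbb P(j\notin\mathcal B\mid V\in C_j)\le\frac{1+o(1)}{\eta^2\rho|\beta|^2}\to0 .$$
Now (3.5) and Lemma 3.4 give (ii), on letting $A\to\infty$. Finally, the set $\{\hat h_n>N^{\delta\rho}\}$ has Lebesgue measure at most $N^{-\delta\rho}\to0$, and $h$ is bounded. So the total variation distance tends to one, in agreement with (1.1). ∎

**Remark 3.1.** If $m=o(n)$, then $\|\sqrt r\,\xi\|_*=o_p(\sqrt N)$. By Lemma 3.2(ii), $k(Z)$ differs by $o_p(N)$ from $k(d+\zeta)$, which is independent of the data. So the bootstrap distribution function is consistent, and equal-tailed intervals are asymptotically exact, whatever the behavior of $\Lambda_n$.

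## 4. Coverage of highest density regions

Fix $\alpha\in(0,1)$. Let $c_n$ be the largest $c$ for which $\int\hat h_n1\{\hat h_n\ge c\}\ge1-\alpha$.

### 4.1. The $m$ out of $n$ bootstrap

The highest density confidence region is
$$\mathcal R_n=\bigl\{t:\ \hat h_n\bigl(n^{1/3}(\hat U_n-t)\bigr)\ge c_n\bigr\}.$$
Let $F_s$ be the distribution function of $\log h(T)+sG$. It is continuous, and strictly increasing wherever it lies in $(0,1)$. For $s=0$ this follows from the properties of $h$ given in Section 2.

**Theorem 4.1.** *Assume (A), (B), $m=o(n)$ and $\Lambda_n\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then*
$$\mathbb P(t_0\in\mathcal R_n)\longrightarrow1-F_s\bigl(F_s^{-1}(\alpha)+s^2\bigr),\qquad s^2=4\lambda/\pi .$$
*If $\lambda=\infty$, the limit is zero. Consequently, under (A), (B) and $m=o(n)$, the coverage tends to $1-\alpha$ if and only if $\Lambda_n\to0$.*

Coverage is the event $\hat h_n(T_n)\ge c_n$. Theorem 3.1 does not apply to it directly, because $T_n$ and the rough function $\hat h_n$ are computed from the same data. The next lemma separates them.

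**Lemma 4.1.** *Assume (A), (B) and $m=o(n)$. Then $\hat h_n(T_n)=O_p(1)$, and for every bounded Lipschitz $\varphi$,*
$$\mathbb E\,\varphi\bigl(\hat h_n(T_n)\bigr)-\mathbb E\sum_jh_j\varphi(Np_j)\to0 .$$

*Proof.* We have $\hat h_n(T_n)=Np_{j^\dagger}$, where $j^\dagger$ is the integer nearest to $Jt_0+(1+r^{1/3})NT_n$.

Apply Lemmas 3.4 and 3.5(d) to $S$ on the grid with $J'$ bins, together with Lemmas 3.2(ii) and 3.3 for $r=0$. They show that, given the $X_i$, the law of $J'\hat U_n$ is within total variation distance $o_p(1)$ of the discretization of $h$ on that grid. The index $j^\dagger$ is obtained from $J'\hat U_n$ by rounding an affine function whose slope tends to one. On a bounded range of $x_j$, all but $o(N)$ indices $j$ then have exactly one preimage, and none has more than two. Hence
$$\sum_j\bigl|\mathbb P(j^\dagger=j\mid X_1,\dots,X_n)-h_j\bigr|\xrightarrow{p}0. \tag{4.1}$$

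Put $\omega=r^{1/6}+N^{-1/2}$, $j_1=\lfloor Jt_0-\omega N\rfloor$ and $j_2=\lceil Jt_0+\omega N\rceil$. Call the observations with $X_i\in\mathcal I=(j_1/J,j_2/J]$ inner, and the others outer. The length of $\mathcal I$ is of larger order than $n^{-1/3}$ and of smaller order than $m^{-1/3}$. Let $\mathcal O$ be the $\sigma$-algebra generated by all the $X_i$ and the outer responses.

With probability tending to one, $\hat U_n$ equals the minimizer over the grid points in $\mathcal I$. That minimizer depends only on the inner observations, so it is conditionally independent of $\mathcal O$ given the $X_i$. Therefore
$$\sum_j\bigl|\mathbb P(j^\dagger=j\mid\mathcal O)-h_j\bigr|\xrightarrow{p}0. \tag{4.2}$$

Next we approximate $p_j$, for each $j$ separately, by an $\mathcal O$-measurable quantity. Define
$$S_-=\min_{j\le j_1}\{S^*(j/J)-S^*(j_1/J)\},\qquad S_+=\min_{j\ge j_2}\{S^*(j/J)-S^*(j_2/J)\},$$
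with smallest minimizers $K_-$ and $K_+$. Put $K^\circ=K_+$ if $S_+<S_-$, and $K^\circ=K_-$ otherwise. Let $n_0$ be the number of inner observations and $m_0$ their total bootstrap weight. With $y=\omega^{1/4}m^{1/3}$, define the event
$$\mathcal A=\{|S_+-S_-|\le y\}\cup\{m_0>2rn_0\}.$$
All these objects are determined by $\mathcal O$ and the outer weights.

By Lemmas 3.4 and 3.5(a), $m^{-1/3}(S_-,S_+)$ converges in law to a constant multiple of the pair of one-sided minima of $W(x)+bx^2/2$. These are independent and have continuous laws. Also $m_0$ is conditionally binomial with mean $rn_0$, which tends to infinity in probability. So $\mathbb P(\mathcal A)\to0$.

Let $\Omega$ be the oscillation of $S^*$ on $[j_1/J,j_2/J]$. Given the outer weights, the inner part of the resample consists of $m_0$ independent uniform draws. If $m_0\le2rn_0$, the maximal inequality (A.1) of the Appendix bounds the conditional mean of $\Omega^2$ by
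$$Cr\sum_{X_i\in\mathcal I}(Y_i-a)^2+Cr^2\sup_{t\in\mathcal I}|S(t)-S(j_1/J)|^2=O_p(\omega m^{2/3}).$$
The last order follows from (A.1) applied to $S$ and from $|f_0-a|\le C\omega m^{-1/3}$ on $\mathcal I$. So on $\mathcal A^c$ the conditional probability of $\{\Omega>y\}$ is bounded by a function $\chi$ of $D_n$ with $\chi=o_p(1)$.

On $\mathcal A^c\cap\{\Omega\le y\}$ we have $K^*=K^\circ$. For $j\notin[j_1,j_2]$, each of the events $K^*=j$ and $K^\circ=j$ implies $j\in\{K_-,K_+\}$. Define
$$q_j=\mathbb P(K^\circ=j\mid D_n),\quad q_j'=\mathbb P(j\in\{K_-,K_+\},\,\mathcal A\mid D_n),\quad q_j''=\mathbb P(j\in\{K_-,K_+\}\mid D_n).$$
These are $\mathcal O$-measurable, with $\sum q_j=1$, $\sum q_j'=o_p(1)$ and $\sum q_j''\le2$. We have shown that
$$|p_j-q_j|\le q_j'+\chi q_j'',\qquad j\notin[j_1,j_2]. \tag{4.3}$$

By (4.2) and $Nh_j\le\|h\|_\infty$, the variables $Nq_{j^\dagger}$ and $Nq''_{j^\dagger}$ are $O_p(1)$, while $Nq'_{j^\dagger}=o_p(1)$ and $\mathbb P(j^\dagger\in[j_1,j_2])\to0$. So $Np_{j^\dagger}=Nq_{j^\dagger}+o_p(1)$. Finally, (4.2) and (4.3) give
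$$\mathbb E\{\varphi(Nq_{j^\dagger})\mid\mathcal O\}=\sum_jh_j\varphi(Nq_j)+o_p(1)=\sum_jh_j\varphi(Np_j)+o_p(1).\qquad∎$$

*Proof of Theorem 4.1.* If $\lambda=\infty$, then $c_n\to\infty$ in probability by Theorem 3.1(ii), while $\hat h_n(T_n)=O_p(1)$. So the coverage tends to zero.

Let $\lambda<\infty$ and $c>0$. Apply (3.7) to $\varphi(x,y)=\{y/h(x)\}1\{0\le y<c,\ |x|\le A\}$, and let $A\to\infty$ using Lemma 3.4. This gives
$$\sum_jp_j1\{Np_j<c\}\xrightarrow{p}\mathbb E\bigl[e^{sG-s^2/2}\,1\{h(T)e^{sG-s^2/2}<c\}\bigr]=F_s(\log c-s^2/2).$$
Hence $\log c_n\to F_s^{-1}(\alpha)+s^2/2$ in probability. By Lemma 4.1 and (3.7), $\hat h_n(T_n)$ converges in law to $h(T)e^{sG-s^2/2}$. Slutsky's lemma gives the formula.

The limit is $1-\alpha$ for $s=0$ and is smaller for $s>0$. The last assertion follows by taking subsequences. ∎

### 4.2. Credible sets and the percentile bootstrap

Now let $m=n$. The most probable grid points form the set $\mathcal H_n=\{j:Np_j\ge c_n\}$. The corresponding credible set, or percentile set, is
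$$\mathcal C_n=\bigcup_{j\in\mathcal H_n}[(j-1)/J,(j+1)/J].$$

**Theorem 4.2.** *Assume (A), $m=n$ and $n^{1/3}\ll J\ll n^{2/3}$. Consider the bootstrap or, under (2.1), the posterior. Let $0<\delta<1/\pi$. With probability tending to one, $\mathcal H_n$ has at most $N^{1-\delta}$ elements, and none of them lies within distance $N^\delta$ of $Jt_0$. In particular, for every $\alpha\in(0,1)$,*
$$\mathbb P(t_0\in\mathcal C_n)\to0 .$$

*Proof.* Choose $\delta<\delta'<1/\pi$. Since $\rho=1/2$, Theorem 3.1(ii) shows that $c_n\ge N^{\delta'}$ with probability tending to one. Then every $j\in\mathcal H_n$ has $p_j\ge N^{\delta'-1}$, which bounds the number of elements.

Take $A=2$. Let $D$ be the set of vectors $z$ such that $\min_i z(i)\ge z(j)-\log N$ for some $j$ with $|j-Jt_0|\le N^\delta$. If $|K^*-Jt_0|\le N^\delta$, then $\Delta\in D$.

A standard Gaussian walk stays above $-y$ for $\ell$ steps with probability at most $Cy/\sqrt\ell$, for $y\ge1$ [15]. Applying this on both sides of $j$ and summing over $j$ gives
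$$\mathbb P(\xi+\zeta\in D^1)\le CN^{\delta-1}\log^2N .$$
By Markov's inequality and Lemma 3.5(b) with $q$ large,
$$\sum_{|j-Jt_0|\le N^\delta}p_j=o_p(N^{\delta'-1}).$$
So, with probability tending to one, none of these indices belongs to $\mathcal H_n$. ∎

## 5. The ordinary least squares estimator

The preceding results do not depend on binning the data. Let $U^*$ be the smallest minimizer of the bootstrap process $S^*$ over all of $[0,1]$, and redefine $\hat U_n$ as the smallest minimizer of $S$ over $[0,1]$. These are crossing points of the ordinary isotonic least squares estimator. The bins now serve only to draw the histogram: we redefine $K^*$ as the integer nearest to $JU^*$, and keep all other definitions.

**Theorem 5.1.** *Assume (A), (B) and $N\log^4N=o(m^{1/3})$. With these definitions, the bootstrap assertions of Theorems 3.1, 4.1 and 4.2 remain true.*

*Proof.* Let $B=\lceil\log^4N\rceil$. A tilde denotes the objects of Sections 2 and 3 for the grid with $BJ$ bins. This grid satisfies (B), and $\log\tilde N\sim\log N$.

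Suppose that $U^*$ lies in the window. By Lemma 3.5(a) and (c), with probability tending to one the walk $\tilde Z$ is within $2\log\tilde N$ of its minimum at a grid point adjacent to $U^*$. Lemma 3.2(ii) with $l=\lceil\log^3N\rceil$, together with Lemma 3.4, gives
$$BJU^*-\tilde K^*=o_p(B). \tag{5.1}$$

*Theorem 3.1.* Assign the fine index $i$ to group $j$ if $j$ is the integer nearest to $i/B$. For such $i$,
$$|\tilde\beta_i-\tilde\beta_{Bj}|^2\le C\Bigl(1+\sum_{l\le2B}l^{-1}+B^2\sum_{l>B}l^{-3}\Bigr)=O(\log\log N).$$
So Lemma 3.2(i) still holds when $\tilde\beta_i$ is replaced by $\tilde\beta_{Bj}$, which is constant on groups. We use these vectors in the proof of Theorem 3.1 for the fine grid.

In case (i), Lemma 3.3 and (3.5) show that $\tilde K^*$ lies within $o(B)$ of the end of a group with probability tending to zero. By (5.1), it belongs to group $K^*$ with probability tending to one. Summing (3.6) for the fine grid over groups therefore gives (3.6) for the new $p_j$, with $E_j=\mathcal E(\tilde\beta_{Bj})$. These variables have the same limit law as before and are independent beyond a distance $o(N)$. The rest of the argument is unchanged.

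In case (ii), the set $\tilde{\mathcal B}$ meets $o_p(N^{1-\delta\rho})$ groups. If $\tilde K^*\in\tilde{\mathcal B}$, then by (5.1), apart from an event of vanishing probability, $K^*$ is the label of one of these groups or of a neighbor. This changes the count by a factor of at most three, and (ii) follows as before.

*Theorem 4.1.* The argument for (5.1), with Lemma 3.5(d), shows that $\hat U_n$ is within $o_p(1/J')$ of the minimizer of $S$ on the grid with $BJ'$ bins. Given the $X_i$, the normalized law of the latter is close in total variation to a discretization of $h$ with mesh $o(1/N)$. This gives (4.1). In the rest of the proof of Lemma 4.1, take the minima over real $t$, and round the minimizers to obtain $K_-$ and $K_+$. Nothing else changes.

*Theorem 4.2.* By Lemma 3.5(c), the event $|K^*-Jt_0|\le N^\delta$ still implies $\Delta\in D$, apart from an event of conditional probability $o_p(1/N)$. The same proof applies. ∎

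## 6. Concluding remarks

For the crossing point, under our conditions, the bootstrap distribution function is consistent as soon as $m/n\to0$. The histogram and its highest density regions need $(m/n)\log N\to0$. When the second condition is in doubt, one should report quantile intervals, or use a smaller $m$ or coarser bins.

Our theorems concern the location at which a level is crossed. They make no claim about the density of a bootstrapped function value, or about grids with $J$ of order $m^{2/3}$ or larger. We also do not claim that the exponent $1/\pi$ in Theorem 4.2 is sharp.

Lemma 3.1 applies whenever one of finitely many candidates is chosen by minimizing a Gaussian criterion. It reduces the accuracy of resampled selection frequencies to the norms of the barycenters $\gamma_j$. In monotone regression these are given by (3.4), which is the source of the constant $4/\pi$.

## Appendix

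We use a maximal inequality. For i.i.d. real pairs $(x_i,z_i)$, symmetrization followed by Doob's inequality, in the order of the $x_i$, gives
$$\mathbb E\sup_t\Bigl|\sum_i\bigl(z_i1\{x_i\le t\}-\mathbb E\,z_i1\{x_i\le t\}\bigr)\Bigr|^2\le16\sum_i\mathbb Ez_i^2. \tag{A.1}$$
We also use Sakhanenko's theorem [19]. Independent centered variables $\eta_i$ can be coupled with independent centered normal variables $\eta_i'$ of the same variances so that
$$\mathbb E\max_l\Bigl|\sum_{i\le l}(\eta_i-\eta_i')\Bigr|^6\le C\sum_i\mathbb E\eta_i^6, \tag{A.2}$$
where $C$ is an absolute constant.

*Proof of Lemma 3.3.* Let $K$ be the minimizer over all $j\in\mathbb Z$ of
$$\sqrt{1+r}\,W(x_j)+\tfrac12b(x_j^2+x_j/N).$$
On $\mathcal W$, the increments of this process have the law of $Z/\sqrt N$. So the total variation distance between $(\nu_j)$ and the law of $K$ is at most $\mathbb P(|x_K|>A)$. Moreover $x_K\to T$ almost surely. It remains to show that the law of $K$ is close to $(h_j)$ in total variation.

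The law of $K-l$ is obtained by adding $blN^{-3/2}$ to every $d_j$. On the window, this changes the mean of the Gaussian vector by a vector of norm at most $b\sqrt{2A}\,|l|/N$. For $|l|\le\eta N$, the total variation distance between $K$ and $K-l$ is thus at most
$$b\sqrt{2A}\,\eta+2\mathbb P(|T|>A-\eta)+o(1).$$
Choosing $A$ large and then $\eta$ small, we see that the law of $K$ is close to its average over these shifts.

The normalized histogram of that average converges pointwise to $\mathbb P(|T-x|\le\eta)/(2\eta)$, and hence in $L^1$ by Scheffé's lemma. As $\eta\to0$, this density tends to $h$ in $L^1$. ∎

*Proof of Lemma 3.4.* By (A), there is a $c>0$ such that, for all $t\in[0,1]$,
$$\mathbb E\{S^*(t)-S^*(t_0)\}=m\int_{t_0}^t(f_0-a)g\ge cm(t-t_0)^2 .$$
At $t=j_0/J$ this expectation is $O(m/J^2)=o(m^{1/3})$.

Write $S^*-\mathbb ES^*=(S^*-rS)+r(S-\mathbb ES)$. Apply (A.1) conditionally to the first term and directly to the second. For $u\ge1/J$, the oscillation of $S^*-\mathbb ES^*$ on $|t-t_0|\le u$ then has second moment at most $Cmu$. Chebyshev's inequality on the shells $2^lA\le m^{1/3}|t-t_0|\le2^{l+1}A$ bounds the probability in the lemma by $C\sum_{l\ge0}(2^lA)^{-3}$, with $C$ independent of $A$. The same argument applies to $S$.

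For the posterior,
$$S^*(j/J)=S(j/J)-\tau^{-2}\sum_{i\le j}\kappa_i\bar Y_i+\text{a centered Gaussian walk with step variances }\hat\sigma^2\kappa_in_i. \tag{A.3}$$
With probability tending to one, all $n_j$ are of order $n/J$. A fourth moment bound and $J^3/n^2\to0$ then give $\max_j|\bar Y_j|=O_p(1)$. For $|t-t_0|\ge n^{-1/3}$, the increment of the middle term between $j_0/J$ and $t$ is therefore $O_p(J|t-t_0|)=o_p(n|t-t_0|^2)$, uniformly in $t$. On $\{\hat\sigma\le2\sigma_0\}$, Doob's inequality gives the same oscillation bound for the last term as above. ∎

*Proof of Lemma 3.5.* For the bins in the window, define
$$\bar d_j=\frac r{\sqrt v}\sum_{X_i\in I_j}\{f_0(X_i)-a\},\qquad w_j=\frac rv\sum_{X_i\in I_j}(Y_i-a)^2,\qquad w_j'=\frac rv\sum_{X_i\in I_j}\sigma^2(X_i).$$
By (A), uniformly in $j$, the variable $\bar d_j$ has mean $d_j+o(N^{-1/2})$ and variance $O(m^{-2/3})$. The variables $w_j$ and $w_j'$ have means $1+O(m^{-1/3})$ and variances $O(J/n)$. There are $O(N)$ bins, and $NJ/n\le N^2m^{-2/3}\to0$. Hence
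$$|\bar d-d|^2+\sum_j(w_j-1)^2+\sum_j(w_j'-1)^2\xrightarrow{p}0. \tag{A.4}$$

We use two elementary facts about the normal law with mean $\theta$ and covariance $\operatorname{diag}(w_j)$, valid when $\sum(w_j-1)^2\to0$. Its total variation distance from $\mathcal N(\theta',\mathrm{Id})$ tends to zero if $|\theta-\theta'|\to0$. If $|\theta|$ is bounded, its density with respect to $\mathcal N(0,\mathrm{Id})$ is eventually bounded in every fixed $L^q$.

*The data.* The window contains $O_p(nm^{-1/3})$ observations, and $v\asymp m^{2/3}/N$. Given the $X_i$, apply (A.2) to the variables $\sqrt{r/v}\,\varepsilon_i$, ordered by $X_i$. The right side of (A.2) is
$$O_p(nm^{-1/3}r^3v^{-3})=O_p(N^3m^{-4/3})=o_p(1/N).$$
The bin sums of the approximating normal variables have variances $w_j'$. By (A.4) they can be coupled to agree, with probability tending to one, with a standard normal vector $\xi$ independent of the $X_i$.

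Let $\bar\Delta$ be the vector of increments of $rS/\sqrt v$. We have shown that
$$\|\bar\Delta-\bar d-\sqrt r\,\xi\|_*\xrightarrow{p}0. \tag{A.5}$$
The coupling also controls the partial sums inside the bins. There the Gaussian walks have total variance at most two, and the drift oscillates by $O_p(1)$, uniformly over the bins. By Lévy's inequality, with probability tending to one $rS$ oscillates by at most $\frac12\sqrt v\log N$ on every closed bin. If $r=1$, we can couple $\bar d+\xi$ with $d+\xi'$, given the $X_i$. This proves (d).

*The bootstrap weights.* The multinomial weights of $\ell$ given observations have density
$$\frac{\mathbb P\{\mathrm{Poisson}(m-r\ell)=m-\sum M_i\}}{\mathbb P\{\mathrm{Poisson}(m)=m\}}$$
with respect to independent Poisson$(r)$ weights, where the sum runs over these observations and is held fixed. By Stirling's formula the density is at most $1+o(1)$ if $\ell/n\to0$. So in the window we may use Poisson weights. This costs $o_p(1)$ in total variation, and at most a factor two in upper bounds on probabilities.

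For Poisson weights, $\mathbb E(M_i-r)^6\le Cr$. Given $(D_n,\xi)$, apply (A.2) to the variables $(M_i-r)(Y_i-a)/\sqrt v$. The right side is $O_p(nm^{-1/3}rv^{-3})=o_p(1/N)$. We obtain a vector $\zeta'$, conditionally centered normal with covariance $\operatorname{diag}(w_j)$, such that for every $\eta>0$,
$$\mathbb P^*\bigl(\|\Delta-\bar\Delta-\zeta'\|_*>\eta\bigr)=o_p(1/N). \tag{A.6}$$

By (A.4), $\bar d+\zeta'$ can be coupled to agree with $d+\zeta$ with probability tending to one, where $\zeta$ is conditionally standard normal. With (A.5) and (A.6) this proves (a).

The same two displays show that, with probability tending to one, for all closed $D$,
$$\mathbb P^*(\Delta\in D)\le2\,\mathbb P^*(\bar d+\zeta'+\sqrt r\,\xi\in D^1)+1/N .$$
Hölder's inequality and the $L^q$ bound on the density of $\bar d+\zeta'$ give (b).

The bound (A.6) also holds for the partial sums inside the bins. By Lévy's inequality, the conditional probability that $S^*-rS$ oscillates by more than $\frac12\sqrt v\log N$ on some closed bin is at most $o_p(1/N)+CN\exp(-c\log^2N)$. Together with the bound for $rS$, this proves (c).

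*The posterior.* By (A.3), $\Delta$ is exactly conditionally normal. Its mean differs from $\bar\Delta$ by a vector of squared norm $O_p(N/v)=o_p(1)$. Add this vector to both $\bar\Delta$ and $\bar d$, which leaves (A.5) intact. The conditional variances are $w_j=\hat\sigma^2\kappa_jn_j/v$, and (2.1) gives
$$\sum_j(w_j-1)^2=O_p\bigl(Nn^{-1/3}+NJ/n\bigr)=o_p(1).$$
So (A.4) holds, and (A.6) holds with no error. Assertions (a) and (b) follow as above. ∎
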